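# MeanShift++ Without Stationary Points: Limits of Convergence Guarantees for Grid-Based Mean Shift

Claude

*Autonomous unpublished manuscript*

## Abstract

MeanShift++ (MS++) accelerates mean shift by averaging over a block of $3^d$ grid cells instead of a ball. Kumar, Das, and Mallipeddi state that a modified version always reaches a local optimum of its density estimate. We show that, with the data held fixed as in their analysis, there may be no stationary point to reach: for a set of 48 points in the plane, no nonempty block has its centroid in its central cell. Our main result is that approximate guarantees also disappear in high dimension. There are datasets in $\mathbb{R}^d$ on which the update moves *every* location with a nonempty window by at least $1-O(\sqrt{\log d/d})$ cell widths in the maximum norm. This approaches the largest possible value, which we bound by $1-2/d$ for $d\ge4$. The construction extends to finer grids and to freely sliding cubes. We also show that, for every fixed $\delta>0$, a stationary point can be found or ruled out in time $(2+\delta)^d$ times a polynomial, and that the base 2 is optimal under the Strong Exponential Time Hypothesis. Finally, rounding the data to cell centers guarantees termination from every rounded data point if and only if $d\le4$.

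## Introduction

Mean shift (MS) clusters a dataset by repeatedly moving a location to the average of the data around it (Fukunaga and Hostetler 1975; Cheng 1995; Comaniciu and Meer 2002). The locations that no longer move represent the clusters. When the window is a Euclidean ball, such locations always exist, because the iteration climbs an Epanechnikov density estimate. With a small correction for boundary points, it reaches a local maximum in finitely many steps (Huang, Fu, and Sidiropoulos 2018).

Searching a ball is expensive. MeanShift++ (MS++) (Jang and Jiang 2021) therefore hashes the data into a grid and uses the $3^d$ cells around the current cell as its window. Several faster variants have followed (Park 2021; Kumar et al. 2022). Kumar, Das, and Mallipeddi (2023) supplied a kernel for MS++ and built the UEQMS algorithm on it. Their Proposition 2 requires a local optimum to be the centroid of its own nonempty window. Their Theorem 6 states that a modified MS++ always terminates at a local optimum.

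It is known that the shape of the window matters. Razakarivony and Barrau (2020) prove finite convergence for general distances, but they replace the mean by a minimizer of the summed distance. Closest to our work, Proskurnikov and Zabarianska (2026) show that an agent averaging with four fixed anchors can cycle when its window is an $\ell_q$ ball, for $q\ne2$ and $d\ge3$. A cycle, however, does not exclude fixed points elsewhere. In their maximum-norm example, every anchor is one. One could thus still hope to obtain a guarantee through better initialization, a different search rule, or a looser tolerance.

In this paper, we rule out these repairs by constructing datasets on which all windows fail at once.

**Illustrative Example** Use unit cells centered at the integer points of the plane. Take 3 copies of $A=(2.48,-0.52)$, 5 copies of $B=(2,0.48)$, and 4 copies of $C=(1.52,1.48)$. Add their images under $R$, $R^2$, and $R^3$, where $R(x,y)=(-y,x)$. This gives 48 points.

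| Cell | Window contents | Centroid | Cell of centroid |
|---|---|---|---|
| $(1,0)$, $(2,0)$ | $A,B,C$ | $(23.52,\ 6.76)/12$ | $(2,1)$ |
| $(2,1)$ | $B,C,RA$ | $(17.64,\ 15.76)/12$ | $(1,1)$ |
| $(1,1)$ | $B,C,RA,RB$ | $(15.24,\ 25.76)/17$ | $(1,2)$ |
| $(1,2)$ | $C,RA,RB$ | $(5.24,\ 23.36)/12$ | $(0,2)$ |
| $(2,2)$ | $C,RA$ | $(7.64,\ 13.36)/7$ | $(1,2)$ |

Table 1: *The MS++ update on the planar example.* The remaining cells $c$ with $1\le\|c\|_\infty\le2$ follow by rotation.

As Table 1 shows, no window has its centroid in its central cell. This happens in dimension two, where UEQMS runs its clustering stage. Some centroids miss their cell only narrowly, so the example leaves open whether an approximately stationary point always exists.

Our contributions are the following:

- We show that the smallest step that can be guaranteed in dimension $d$, in cell widths and in the maximum norm, lies between $1-O(\sqrt{\log d/d})$ and $1-2/d$ for large $d$. Hence the trivial bound 1 is the best dimension-free guarantee. Datasets of only $O(\varepsilon^{-6})$ points, in a suitable dimension, force steps of length $1-\varepsilon$.
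- We show that refining or removing the grid does not help in high dimension. There is a dataset for which every half-open, axis-parallel unit cube that meets it has its centroid within $O(1/\log d)$ of a facet.
- We show that deciding whether a stationary point exists is NP-complete. Under the Strong Exponential Time Hypothesis, the optimal base of the exponential dependence on $d$ is 2.
- We show that rounding the data to cell centers restores termination from the data points exactly when $d\le4$.

## Background and Notations

A dataset $X$ is a nonempty finite multiset of $M$ points in $\mathbb{R}^d$. We write $\mathbf 1$ for the all-ones vector, $e_k$ for the unit vectors, and $a_+=\max\{a,0\}$. Inequalities between vectors are coordinatewise.

### MeanShift++

After scaling and translation, the cells are $c+[-\frac12,\frac12)^d$ for $c\in\mathbb{Z}^d$. A *block of side $n$* is a cube made of $n^d$ cells. The *window* of the cell $c$, and of every location $z$ in it, is the block $c+[-\frac32,\frac32)^d$. Let $W(c)$ be the multiset of data in this window. If it is nonempty, let $m(z)$ be its centroid. The MS++ iteration is

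$$z^{(t+1)}=m\big(z^{(t)}\big).\tag{1}$$

The objective of Kumar, Das, and Mallipeddi (2023), for $z$ in the cell $c$ and $w=2\sqrt d$, is

$$f(z)=\sum_{x\in W(c)}\|z-x\|_2^2+\big(M-|W(c)|\big)w^2.\tag{2}$$

In the interior of a cell with a nonempty window, its gradient is $2|W(c)|(z-m(z))$. Their modification of (1) acts only on data lying on cell boundaries, and our examples contain no such data.

### Stationary Points

**Definition 1.** A location $z$ is *stationary* if its window is nonempty and $m(z)=z$. The *residual* $r(X)$ is the infimum of $\|m(z)-z\|_\infty$ over all $z$ with a nonempty window.

If a cube meets $X$, its *depth* is the distance from the centroid of the data in it to the nearest facet. Minimizing over each cell gives

$$r(X)=\min_Q\big(1-\operatorname{depth}(Q)\big)_+,\tag{3}$$

where $Q$ ranges over the blocks of side 3 that meet $X$. In particular, $r(X)\le1$. No location passes a stopping test $\|m(z)-z\|<\eta$ with $\eta\le r(X)$, in either the maximum or the Euclidean norm.

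Two remarks fix the scope. First, $f$ is discontinuous, and it is constant where windows are empty. Like Kumar, Das, and Mallipeddi, we count only stationary points as solutions. Second, their analysis holds the data fixed, whereas their pseudocode also moves the data in each round. We make no claim about whether this blurring version stops. However, no version can output a stationary point of an input dataset that has none.

## Theoretical Analysis

*All proofs are given in the supplementary section after the references.* We begin with exact stationarity.

**Proposition 1.** *If $d=1$, iteration (1) reaches a stationary point from every data point. For every $d\ge2$, some dataset of 48 points has no stationary point. Moreover, there is a smooth planar density whose i.i.d. samples have no stationary point, with probability tending to one as the sample size grows.*

Thus Theorem 6 of Kumar, Das, and Mallipeddi (2023), with local optima as in their Proposition 2, fails for every $d\ge2$. The next lemma gives a guarantee that does hold.

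**Lemma 1.** *Every dataset satisfies $r(X)\le1-2/\max\{d,4\}$ and $r(X)\le1-1/M$.*

To show that little more can be promised, we let a data point record the positions of $K$ runners on a closed planar track. The runners follow a common clock, each with a small delay. A window confines each runner to a short arc. We choose the delays so that the runner whose arc ends first is usually at the end of that arc.

Fix an integer $n\ge3$. Let $\varphi:\mathbb{R}\to\mathbb{R}$ have period $16n$, with

$$\varphi(s)=\min\{\max\{|s|,n\},7n\}\quad\text{for }|s|\le8n.$$

The track is the octagon $\gamma(s)=(\varphi(s),\varphi(s+4n))$. Both coordinates are 1-Lipschitz and take integer values at integers.

**Lemma 2.** *For a planar block $P$ of side $n$, the set $\{s\in\mathbb{Z}:\gamma(s)\in P\}$ is empty or, modulo $16n$, an interval of at most $n$ consecutive integers.*

The delays need two properties.

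**Definition 2.** Let $q\ge4$ be an integer. A random vector $G\in\{0,\dots,n-1\}^K$ with rational probabilities is *$q$-admissible* if the following hold for all $a,u\in\mathbb{Z}^K$.

1. If $\max_ku_k\le n-2$, then $\Pr(G\le u+\mathbf 1)\ge q\Pr(G\le u)$.
2. If $a\ge0$, $\Pr(a\le G\le u)>0$, and $a_j=\max_ka_k$, then $\mathbb{E}[G_j-a_j\mid a\le G\le u]\le2/q$.

The second property says that the most constrained runner is rarely later than it has to be. The first says that allowing all runners one more unit of delay nevertheless multiplies the probability by $q$. These properties are compatible when $K$ is large.

**Lemma 3.** *A $q$-admissible vector exists in each of the following cases.*

1. *$K=\lceil4q^{n-1}\ln q\rceil$.*
2. *$K=(2nq^n)^{n-1}$, with $G$ uniform on a multiset of at most $2K$ vectors.*

Let $T$ be uniform on the integers modulo $16n$ and independent of $G$. For $0\le\theta<\frac12$, put

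$$\xi=\big(\gamma(T-G_1+\theta),\dots,\gamma(T-G_K+\theta)\big)\in\mathbb{R}^{2K}.\tag{4}$$

Since all probabilities are rational, $\xi$ is uniformly distributed on some dataset.

**Theorem 4.** *If $G$ is $q$-admissible, every block of side $n$ that meets the dataset (4) has depth at most $\frac12-\theta+\frac4q$.*

For $\theta=\frac12-\frac1q$, every centroid is within $5/q$ cell widths of the boundary of its block. Taking $n=3$ gives our main result.

**Theorem 5.** *Let $\rho_d$ be the supremum of $r(X)$ over datasets in $\mathbb{R}^d$. Let $\sigma_M$ be the supremum over datasets of at most $M$ points in any dimension. For large $d$ and $M$,*

$$1-O\Big(\sqrt{\tfrac{\log d}{d}}\Big)\le\rho_d\le1-\frac2d,\qquad 1-O\big(M^{-1/6}\big)\le\sigma_M\le1-\frac1M.$$

The datasets used for the first lower bound are exponentially large. Those used for the second have dimension proportional to their size. Letting $n$ grow in Theorem 4 removes the grid altogether.

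**Proposition 2.** *Let $n\ge3$ and $d\ge4^{n+1}$. There is a dataset in $\mathbb{R}^d$ such that every cube $a+[0,1)^d$, $a\in\mathbb{R}^d$, that meets it has depth at most $2/n$.*

In contrast, every dataset has a Euclidean ball of any prescribed radius whose centroid is exactly its center (Huang, Fu, and Sidiropoulos 2018).

## Cost of Finding a Stationary Point

Since stationary points may not exist, we can instead ask an algorithm to find one when there is one. Testing all nonempty windows involves up to $3^dM$ cells. Hardness is known for *globally* maximizing a flat-kernel density estimate (Luo, Musco, and Widdershoven 2023). For MS++, even a very weak form of stationarity is hard to attain.

The Strong Exponential Time Hypothesis (SETH) asserts that for every $\delta\in(0,1)$ there is a $k$ such that $k$-SAT on $\nu$ variables cannot be solved in time $O((2-\delta)^\nu)$ (Impagliazzo and Paturi 2001). Below, the data are rational, $d$ is part of the input, and $L$ is the input length.

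**Theorem 6.** *Fix $\varepsilon,\delta\in(0,1)$.*

1. *In time $(2+\delta)^dL^{O(1)}$, with an exponent depending on $\delta$, one can find a stationary point or decide that none exists.*
2. *Deciding existence is NP-complete. It is NP-hard even to distinguish datasets having a stationary point from datasets with $r(X)\ge1-\varepsilon$. Under SETH, this cannot be done in time $(2-\delta)^dL^{O(1)}$.*

The algorithm uses Maurey's sampling argument (Pisier 1981), followed by enumeration in the manner of Barman (2015). The reduction uses copies of a dataset from Theorem 5 to disqualify unwanted windows. Because these copies have no stationary points, they create no new solutions.

## MeanShift++ on Rounded Data

The planar example relies on the positions of the points inside their cells. This suggests rounding each point to its cell center before iterating.

**Theorem 7.** *If $d\le4$ and $X\subset\mathbb{Z}^d$, iteration (1) reaches a stationary point of $X$ from every data point. For every $d\ge5$, there is a dataset of 21 points in $\mathbb{Z}^d$ on which it cycles from a data point.*

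The first part applies the classical Epanechnikov ascent argument. The cycle resembles the maximum-norm example of Proskurnikov and Zabarianska (2026).

## Conclusion

We have examined how much of the convergence theory of mean shift survives when the ball is replaced by grid cells. For fixed data, exact stationary points can fail to exist from dimension two onward, and the best guaranteed step length tends to a full cell width. Rounding restores termination in dimensions at most four, which covers the two-dimensional embedding used by UEQMS. We have determined the limit of $\rho_d$ but not its exact rate: $1-\rho_d$ lies between $2/d$ and $O(\sqrt{\log d/d})$. Closing this gap remains open.

## Supplementary Material: Proofs

Appending zero coordinates to a dataset creates no stationary point and preserves upper bounds on depth. It therefore suffices to construct each example in any dimension not exceeding the one claimed.

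### Proof of Proposition 1

Let $d=1$. Shifting a window to the right removes points on the left and adds points on the right, so $m$ is nondecreasing on its domain. If an update enters a neighboring cell, that cell contains data, so the next window is nonempty. The iterates are therefore defined and monotone. They take finitely many values and hence become constant.

In the planar example, $A,B,C$ lie in the cells $(2,-1),(2,0),(2,1)$. The window of the origin is empty. All data, and so all centroids, lie in $(-2.5,2.5)^2$, so no cell with $\|c\|_\infty\ge3$ contains a stationary point. The other 24 cells are rotations of the six cells in Table 1. No data point or centroid lies on a cell boundary, so the table rotates correctly. Hence there is no stationary point.

The data are at distance at least $0.02$ from all cell boundaries, and the centroids are at distance greater than $0.015$. Replace each of the twelve locations by a smooth density supported within distance $0.01$ of it, and mix these with weights proportional to the multiplicities. Samples stay in the same cells. By the law of large numbers, with probability tending to one every centroid changes by less than $0.015$. The last column of Table 1 and its rotations then remain valid. ∎

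### Proof of Lemma 1

For $x\in W(c)$, let $\kappa(x,c)$ count the coordinates in which the cell of $x$ agrees with $c$. Choose $c$ maximizing $\Phi(c)=\sum_{x\in W(c)}\kappa(x,c)$. The maximum is positive, so $W(c)$ is nonempty.

Fix $k$, and let $a_i$ count the points of $W(c)$ whose cell has $k$-th coordinate $c_k+i$. On passing to $c+e_k$, the points counted by $a_1$ gain one and those counted by $a_0$ lose one. Those counted by $a_{-1}$ leave the window and lose at most $d-1$. New points contribute nonnegatively. Maximality gives $a_1\le a_0+(d-1)a_{-1}$, so

$$|W(c)|\le2a_0+da_{-1}\le\tfrac12\max\{d,4\}\,(a_0+2a_{-1}).$$

The total distance of $W(c)$ from the facet $x_k=c_k+\frac32$ is at least $a_0+2a_{-1}$. The centroid is thus at distance at least $2/\max\{d,4\}$ from it. The same holds for every facet, and (3) gives the first bound.

For the second bound, take the window of a data point. That point is at distance at least 1 from every facet, so the depth is at least $1/M$. ∎

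### Proof of Lemma 2

Write $\psi(s)=\varphi(s+4n)$, and suppose $\gamma(s_0)\in P$ for an integer $s_0$. Since $\varphi(s+8n)=8n-\varphi(s)$, adding $4n$ to $s$ acts on the track by the lattice symmetry $(x,y)\mapsto(y,8n-x)$. We may therefore assume $2n\le s_0\le6n$. Then $\varphi(s_0)=s_0$ and $\psi(s_0)\ge6n$.

If an integer $s$ has $\gamma(s)\in P$, then $|\varphi(s)-s_0|\le n-1$. Hence $n<\varphi(s)<7n$, which implies $s\equiv\pm\varphi(s)\pmod{16n}$. The minus sign would give $\psi(s)=\varphi(4n-\varphi(s))\le3n$, contradicting $|\psi(s)-\psi(s_0)|\le n-1$. So, modulo $16n$, $s$ lies in $J=[s_0-n+1,s_0+n-1]$.

On $[n,7n]$, the function $\psi$ increases up to $3n$, is constant up to $5n$, and then decreases. Since $J$ has length less than $2n$, $\psi$ is monotone on $J$. Also $\varphi(s)=s$ on $J$. The condition $\gamma(s)\in P$ therefore defines an intersection of two intervals, one of which has at most $n$ integers. ∎

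### Proof of Lemma 3

*Case 1.* Take the $G_k$ independent, with $\Pr(G_k=g)$ proportional to $q^{-g}$ for $0\le g\le n-1$. Each value has probability at least $q^{1-n}/2$.

Property 1 is trivial if some $u_k<0$. Otherwise, since $u_k+1\le n-1$,

$$\frac{\Pr(G\le u+\mathbf 1)}{\Pr(G\le u)}\ge\Big(1+\frac{q^{1-n}}2\Big)^K\ge\exp\Big(\frac{Kq^{1-n}}4\Big)\ge q.$$

For property 2, the conditional law of $G_j-a_j$ is geometric with ratio $1/q$, truncated from above. Its mean is at most $1/(q-1)\le2/q$.

*Case 2.* Put $N=2nq^n$. Index the $K=N^{n-1}$ coordinates by the words of length $n-1$ over $N$ letters. Give each word $v$ of length at most $n-1$, including the empty word, the weight $(q/N)^{|v|}$. Choose $v$ with probability proportional to its weight. Let $G_k(v)$ be the length of the longest common prefix of $v$ and $k$.

Multiplying the weights by $(N/q)^{n-1}$ makes them integers with sum $K\sum_{i=0}^{n-1}q^{-i}\le2K$. This gives the bound on the multiset.

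For property 1, suppose $G(v)\le u$. Then $|v|=\max_kG_k(v)\le n-2$. The $N$ one-letter extensions of $v$ satisfy $G\le u+\mathbf 1$, and together they weigh $q$ times as much as $v$. Distinct words have disjoint sets of one-letter extensions, so the property follows.

For property 2, let $v_0$ be the prefix of $j$ of length $a_j$. Any word $v$ with $a\le G(v)\le u$ extends $v_0$, and then $G_k(v_0)=\min\{G_k(v),a_j\}\in[a_k,u_k]$ for every $k$. So $v_0$ belongs to the conditioning event. The words with $G_j>a_j$, if any, extend the prefix of $j$ of length $a_j+1$. Their total weight, divided by that of $v_0$, is at most

$$\frac qN\big(1+q+\dots+q^{n-2}\big)\le\frac{2q^{n-1}}N=\frac1{nq}.$$

Since $G_j-a_j\le n$, the conditional mean is at most $1/q$. ∎

### Proof of Theorem 4

Write the block as $Q=P_1\times\dots\times P_K$ with planar blocks $P_k$, and let $E$ be the event $\xi\in Q$. For an integer $s$, the point $\gamma(s+\theta)$ lies in the interior of the cell $\gamma(s)$. Thus $E$ holds exactly when $\gamma(T-G_k)\in P_k$ for all $k$.

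*Step 1: unrolling the track.* Choose an integer $t_0$ with $\Pr(E\mid T\equiv t_0)>0$, and represent $T$ in $(t_0-8n,t_0+8n]$. By Lemma 2, the integers $s$ with $\gamma(s)\in P_k$ form a set $[\alpha_k,\beta_k]+16n\mathbb{Z}$, where $\beta_k-\alpha_k\le n-1$. By the choice of $t_0$, we can take $[\alpha_k,\beta_k]$ to meet $[t_0-n+1,t_0]$. It then lies in $(t_0-2n,t_0+n)$, and $T-G_k$ cannot reach any other translate. Hence

$$E=\{T-\beta_k\le G_k\le T-\alpha_k\text{ for all }k\}.\tag{5}$$

Let $b=\beta_j=\min_k\beta_k$.

*Step 2: the clock is rarely earlier than $b$.* Let $t<b$ be a value of $T$. The lower constraints in (5) are vacuous both for $T=t$ and for $T=t+1$. Also, $t-\alpha_k\le\beta_k-1-\alpha_k\le n-2$. Property 1 gives

$$\Pr(E\mid T=t+1)\ge q\Pr(E\mid T=t).$$

As $T$ is uniform, $\Pr(T=b-i\mid E)\le q^{-i}$ for $i\ge1$. Using $q\ge4$,

$$\mathbb{E}\big[(b-T)_+\mid E\big]\le\sum_{i\ge1}iq^{-i}=\frac q{(q-1)^2}\le\frac2q.\tag{6}$$

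*Step 3: runner $j$ is near the end of its arc.* Given $T=t$, the event (5) confines $G$ to a box with lower ends $a_k=(t-\beta_k)_+$. The largest of these is $a_j=(t-b)_+$. Property 2, averaged over $t$, gives

$$\mathbb{E}\big[G_j-(T-b)_+\mid E\big]\le\frac2q.\tag{7}$$

Put $S=T-G_j$. On $E$ we have $S\le b$. Adding (6) and (7) yields $\mathbb{E}[b-S\mid E]\le4/q$.

*Step 4: the facet.* We have $\gamma(b)\in P_j$ and $\gamma(b+1)\notin P_j$. So some coordinate $\chi$ of $\gamma$ leaves the range of $P_j$ during this step. Since $\chi$ is linear on $[b,b+1]$ and changes by exactly 1, the value $\chi(b+\frac12)$ is the position of a facet of $Q$. On $E$, the distance of $\xi$ from that facet is

$$\big|\chi(S+\theta)-\chi(b+\tfrac12)\big|\le b-S+\tfrac12-\theta.$$

Distance from a fixed facet is an affine function on $Q$. The centroid $\mathbb{E}[\xi\mid E]$ is therefore within $\frac12-\theta+\frac4q$ of this facet. ∎

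### Proof of Theorem 5

The upper bounds are Lemma 1. For the lower bounds, take $n=3$ and $\theta=\frac12-\frac1q$. Theorem 4 and (3) give a rational dataset with $r(X)\ge1-5/q$.

For $\rho_d$, use case 1 of Lemma 3 with $q=\lfloor\sqrt{d/(8\ln d)}\rfloor$. For large $d$ we have $q\ge4$ and $K=\lceil4q^2\ln q\rceil\le d/4+1$, so $2K\le d$.

For $\sigma_M$, use case 2. Then $K=36q^6$, and the dataset has at most $48\cdot2K=3456q^6$ points. Take $q=\lfloor(M/3456)^{1/6}\rfloor$. ∎

### Proof of Proposition 2

Take $q=4$, $\theta=0$, and case 1 of Lemma 3, so that $2K=2\lceil4^n\ln4\rceil\le4^{n+1}$. The dataset consists of integer points. By Theorem 4, every block of side $n$ that meets it has depth at most $\frac32$.

A cube $a+[0,n)^d$ contains the same integer points as the block $\lceil a\rceil+[-\frac12,n-\frac12)^d$. Corresponding facets of the two are at most $\frac12$ apart, so the cube has depth at most 2. Scaling by $1/n$ finishes the proof. ∎

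### Proof of Theorem 6

*Part 1.* Suppose the cell $c$ contains a stationary point $z$. Each coordinate of a uniform sample from $W(c)$ has variance at most $9/4$. The average of $s$ independent samples thus has expected squared distance at most $9d/(4s)$ from $z$. Hence some average $a$ of $s$ points of $W(c)$ satisfies $|a_k-z_k|<\frac12$ in all but at most $9d/s$ coordinates.

In those coordinates, $|c_k-a_k|<1$, so $c_k-\lfloor a_k\rfloor\in\{0,1\}$. In every coordinate, $|c_k-a_k|\le\frac32$, so the only other possible values are $-1$ and $2$. Enumerating all $s$-tuples of data and all such cells produces at most

$$M^s\,2^d\sum_{i\le9d/s}\binom di\le M^s\,2^{(1+H(9/s))d}$$

candidates, where $H$ is the binary entropy and $s\ge18$. Choose a constant $s$ with $2^{1+H(9/s)}\le2+\delta$, and test each candidate in polynomial time.

*Part 2.* A cell is a certificate, so the problem is in NP. By the proof of Theorem 5, fix a rational dataset $Z\subset\mathbb{R}^{d_0}$ with $r(Z)\ge1-\varepsilon/2$, and fix $z_0\in Z$. These depend only on $\varepsilon$.

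Consider a CNF formula on $\nu\ge3$ variables, with no variable repeated in a clause. Identify assignments with the cells $c\in\{0,1\}^\nu$. Say that a cell *sees* the points in its window. Define

$$Y=\Big\{\Big(\frac12+\frac1{2\nu}\Big)\mathbf 1\pm\frac32e_k:\ 1\le k\le\nu\Big\}.$$

An assignment sees exactly one point of the $k$-th pair: the one with the plus sign if $c_k=1$, and the other if $c_k=0$. The $k$-th coordinate of the resulting centroid is $\frac12+\frac2\nu$ or $\frac12-\frac1\nu$, respectively. So this centroid lies in the cell $c$.

Let $U\subset\mathbb{Z}^\nu$ consist of two kinds of points.

- For each $y\in Y$ and each $k$, take the cell of $y$ and replace its $k$-th coordinate by $3$, and also by $-2$. No assignment sees these points. Any other cell that sees $y$ has some $c_k\in\{-2,-1,2,3\}$, and so sees one of them.
- For each clause, take the point with coordinate $-1$ at its positive literals, $2$ at its negated literals, and $0$ elsewhere. An assignment sees this point exactly when it violates the clause.

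Thus a cell sees a point of $Y$ and no point of $U$ exactly when it is a satisfying assignment.

Let $X\subset\mathbb{R}^{d_0+\nu}$ consist of $\{z_0\}\times Y$ together with $\Lambda=\lceil12\nu/\varepsilon\rceil$ copies of $Z\times U$. If $c$ satisfies the formula, the product of the cell of $z_0$ with $c$ contains its own centroid. So $X$ has a stationary point.

Suppose instead that the formula is unsatisfiable, and let the cell $(c',c)$ have a nonempty window. Then $c'$ sees a point of $Z$, since $z_0\in Z$. Also $c$ sees a point of $Y\cup U$, and hence a point of $U$. The window therefore contains at least $\Lambda$ points from the copies of $Z\times U$. In the first $d_0$ coordinates, their centroid equals that of the part of $Z$ seen by $c'$. This is at maximum-norm distance at least $1-\varepsilon/2$ from the cell $c'$. The at most $2\nu$ remaining points change each coordinate of the centroid by at most $6\nu/\Lambda\le\varepsilon/2$. Hence $r(X)\ge1-\varepsilon$.

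The reduction takes polynomial time and has $d=\nu+d_0$ with $d_0$ constant. Both hardness claims follow. ∎

### Proof of Theorem 7

Let $d\le4$. Integer points in the window of $c$ have $\|x-c\|_2^2\le4$, and those outside it have $\|x-c\|_2^2\ge4$. Therefore

$$\Psi(c):=\sum_{x\in X}\big(4-\|x-c\|_2^2\big)_+=\sum_{x\in W(c)}\big(4-\|x-c\|_2^2\big).$$

Let $z$ be the centroid of $W(c)$ and let $c'$ be its cell. Then $c'$ is an integer point nearest to $z$, so

$$\Psi(c')\ge\sum_{x\in W(c)}\big(4-\|x-c'\|_2^2\big)=\Psi(c)+|W(c)|\big(\|z-c\|_2^2-\|z-c'\|_2^2\big)\ge\Psi(c).$$

If $\Psi(c')=\Psi(c)$, then $c$ is also nearest to $z$. Since halves are rounded upward, this forces $c'\ge c$. Thus $(\Psi(c),\sum_kc_k)$ increases lexicographically whenever the cell changes. From a data point we have $\Psi\ge4$ throughout, so all windows visited are nonempty. There are finitely many such windows, and the iteration reaches a stationary point.

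For $d=5$, take the origin and two copies of each point $\mathbf 1-2e_k$ and $2e_k$, for $1\le k\le5$. The cell $0$ sees the origin and the points $\mathbf 1-2e_k$, whose centroid $\frac6{11}\mathbf 1$ lies in the cell $\mathbf 1$. The cell $\mathbf 1$ sees the origin and the points $2e_k$, whose centroid $\frac4{11}\mathbf 1$ lies in the cell $0$. From the origin, the iteration alternates between these two centroids forever. ∎
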